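# A Short Proof of the Regret Lower Bound for Riemannian Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukushima, Hirai, and Ito (2026) proved that Riemannian Online Gradient Descent (R-OGD) can suffer regret $\Omega(DL\sqrt{\zeta T})$, where $\zeta$ measures the effect of negative curvature. Their proof uses one instance for large predetermined step sizes, another for small ones, and two more for AdaGrad-type step sizes. We give a proof with a single construction, whose analysis does not involve the step sizes. The comparator is the center of a ball, and every subgradient makes the same angle with the radial direction. By the law of sines, no point of the geodesic along which the algorithm moves is much closer to the center than the current iterate. This gives regret at least $\frac{1}{16}DL\min\{\sqrt{\zeta T},T\}$ for every step-size rule, horizon, diameter, and curvature bound, already in dimension two.

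## 1 INTRODUCTION

In Online Convex Optimization, a player chooses points $x_1,\dots,x_T$ in a convex set of diameter $D$ and pays $f_t(x_t)$ for convex $L$-Lipschitz losses $f_t$ chosen by an adversary. The regret is the amount by which the total payment exceeds that of the best fixed point. In Euclidean space, Online Gradient Descent keeps it within $O(DL\sqrt T)$ (Zinkevich, 2003).

On a Hadamard manifold, the corresponding guarantee for R-OGD is $O(DL\sqrt{\zeta T})$ (Wang et al., 2023), with $\zeta\ge1$ defined in (3). The main theorem of Fukushima et al. (2026, Theorem 3) says that no predetermined step sizes can remove the factor $\sqrt\zeta$. Its proof shows separately that large steps oscillate and that small steps advance too slowly. The two cases end in the same bound, which suggests a common cause.

**Research Question:** *Is there one geometric fact that yields the lower bound for all step sizes at once?*

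### 1.1 Contributions

We show that the law of sines for a right triangle is such a fact. Theorem 2 contains both lower bounds of Fukushima et al. (2026, Theorems 3 and 5). Its proof uses only the textbook geometry in Section 2, and it simplifies the original in three ways.

- **No case distinction.** We bound the distance from the comparator to the entire geodesic on which the update lies. There is thus no need to classify step sizes, compute the trajectory, or count favorable rounds.
- **No reduction to surrogate losses.** Each loss is an explicit sum of two distances, and its regret is read off from the definition.
- **One trigonometric identity.** The same identity verifies the subgradient and controls the update. It also covers small and zero curvature.

Table 1: Proofs of the $\Omega(DL\sqrt{\zeta T})$ regret bound. The middle column refers to offline lower bounds, applied with the same loss in every round.

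| | Fukushima et al. (2026) | Criscitiello (2026), Wu et al. (2026) | This paper |
|---|---|---|---|
| Algorithms | R-OGD, predetermined or AdaGrad-type steps | all deterministic first-order methods | R-OGD, arbitrary steps |
| Dimension | $2$ | of order $T$ | any $n\ge2$ |
| Argument | reduction to surrogates, then two instances per type of step size | nested subspaces, one loss consistent with all past replies | one construction, one recursion |

### 1.2 Related Work

The parameter $\zeta$ comes from the analysis of the offline subgradient method by Zhang and Sra (2016). Criscitiello and Boumal (2023, Appendix A) proved a matching offline lower bound for a class of algorithms that includes the Polyak step size, in a dimension that grows with the horizon.

Two ingredients of our proof are due to Criscitiello and Boumal. The first is a chain of right triangles with a common angle $\theta$, whose hypotenuses obey $\sinh r_{t+1}=\sin\theta\,\sinh r_t$ and need on the order of $\zeta/\cos^2\theta$ steps to halve (their Lemma 24). The second is the tilting of a subgradient of the distance to a point by adding another distance function (their Proposition 35). Fukushima et al. (2026, Lemma 2) also use the second ingredient, and our loss is a special case of theirs, up to an additive constant. We prove what we need of both ingredients.

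Criscitiello (2026) and Wu et al. (2026) independently extended the offline bound to all deterministic first-order methods, building on the same chain of triangles. We express the halving time through a hyperbolic cosine, as Wu et al. do. When $T/\zeta$ exceeds an absolute constant, their theorems give a regret lower bound for more algorithms than ours does. They require dimension of order $T$, and considerable work to keep a single convex function consistent with every earlier reply.

What we add is the observation that this work is unnecessary for R-OGD. An online adversary can build a new triangle at whichever point the algorithm reaches. The recursion then becomes an inequality valid for every step size, two dimensions suffice, and centering the feasible ball at the comparator makes the projection harmless.

## 2 PRELIMINARIES

Let $\mathcal M$ be a Hadamard manifold with distance $d$ and exponential map $\exp$. A set is *g-convex* if it contains the geodesic segment between any two of its points. A function is *g-convex* if it is convex along geodesics. We write $g\in\partial f(x)$, and call $g\in T_x\mathcal M$ a *subgradient*, if $f(z)\ge f(x)+\langle g,\exp_x^{-1}(z)\rangle$ for all $z$ in the domain of $f$. A *line* is a complete geodesic.

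For $\kappa\le0$ and $n\ge2$, let $\mathbb H^n_\kappa$ be the hyperbolic space of curvature $\kappa$, with $\mathbb H^n_0=\mathbb R^n$. Put $k=\sqrt{|\kappa|}$ and

$$S(r)=\begin{cases}\sinh(kr)&\text{if }\kappa<0,\\ r&\text{if }\kappa=0.\end{cases}$$

In both cases $S$ is strictly increasing and convex on $[0,\infty)$, with $S(0)=0$ and $S(2r)=2\cosh(kr)S(r)$. We use three standard facts about $\mathbb H^n_\kappa$.

**Distances.** The distance to a point or to a line is g-convex and 1-Lipschitz (Bačák, 2014, Example 2.2.4). At $x\ne u$, the unit vector $-\exp_x^{-1}(u)/d(x,u)$ is the gradient of $d(\cdot,u)$, and hence a subgradient.

**Balls.** The closed ball $\mathcal K$ with center $u$ and radius $D/2$ is compact and g-convex, and has diameter $D$. The nearest-point projection $\mathcal P_{\mathcal K}$ moves exterior points radially to the boundary, so

$$d(\mathcal P_{\mathcal K}(y),u)=\min\{d(y,u),\,D/2\}.\tag{1}$$

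**Law of sines.** Let $\ell$ be a line through $x$, let $z\ne x$, and let $\varphi$ be the angle between $\ell$ and $\exp_x^{-1}(z)$. Then

$$S(d(z,\ell))=S(d(z,x))\sin\varphi.\tag{2}$$

This is the law of sines (Ratcliffe, 2019, Section 3.5) in the right triangle formed by $x$, $z$, and the point of $\ell$ nearest to $z$. It holds trivially when that triangle degenerates.

## 3 PROBLEM SETTINGS

We work in the first-order model of Fukushima et al. (2026). In round $t=1,\dots,T$, the player announces $x_t\in\mathcal K\subseteq\mathcal M$. The adversary then picks a loss $f_t$ and a subgradient $g_t\in\partial f_t(x_t)$, and reveals $f_t(x_t)$ and $g_t$. The regret is

$$\mathrm{Reg}_T=\max_{u\in\mathcal K}\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr).$$

**Assumption 1.** *Every $f_t$ is g-convex and $L$-Lipschitz on $\mathcal K$.*

**Assumption 2.** *The set $\mathcal K$ is compact and g-convex, with diameter $D>0$.*

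**Assumption 3.** *The manifold $\mathcal M$ is Hadamard, with all sectional curvatures in $[\kappa,0]$.*

The curvature parameter is

$$\zeta=\frac{kD}{\tanh(kD)},\qquad\text{with }\zeta=1\text{ if }\kappa=0.\tag{3}$$

Since $s/\tanh s=s+2s/(e^{2s}-1)\le s+1$ for $s>0$, we have $\zeta\le1+kD$.

## 4 ANALYSIS OF RIEMANNIAN ONLINE GRADIENT DESCENT

Starting from $x_1\in\mathcal K$, R-OGD performs the update

$$x_{t+1}=\mathcal P_{\mathcal K}\bigl(\exp_{x_t}(-\alpha_tg_t)\bigr).$$

A *step-size rule* is any way of choosing $\alpha_t\in\mathbb R$ from the problem parameters and the history up to and including $g_t$. A predetermined sequence is the simplest example.

### 4.1 Review of Existing Results: Regret Upper Bound for R-OGD

We quote the upper bound for comparison. The proof of the lower bound does not use it.

**Theorem 1** (Wang et al., 2023, Theorem 5)**.** *Under Assumptions 1–3, R-OGD with $\alpha_t=D/(L\sqrt{\zeta t})$ satisfies $\mathrm{Reg}_T\le\frac32DL\sqrt{\zeta T}$.*

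### 4.2 Regret Lower Bound for R-OGD

**Theorem 2.** *Let $\kappa\le0$, $n\ge2$, $D,L>0$, and $T\ge1$, and let $x_1$ be any point of $\mathcal M=\mathbb H^n_\kappa$. There is a closed ball $\mathcal K\ni x_1$ of diameter $D$ with the following property. For every step-size rule, there are losses $f_t$ and subgradients $g_t\in\partial f_t(x_t)$ such that Assumptions 1–3 hold and R-OGD started at $x_1$ has*

$$\mathrm{Reg}_T\ \ge\ \frac{DL}{16}\min\bigl\{\sqrt{\zeta T},\,T\bigr\}.$$

Taking $n=2$ and predetermined step sizes gives Theorem 3 of Fukushima et al. (2026). The minimum with $T$ is unavoidable, because $\mathrm{Reg}_T\le DLT$ always holds. Accordingly, the original proof assumes $\zeta\le T$. It also assumes $kD\ge1$ and $T\ge2$, and obtains the constant $1/128$. Theorems 1 and 2, together with the trivial bound, determine the worst-case regret of optimally tuned R-OGD within a factor of 24 for all values of the parameters.

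Theorem 2 follows by repeating a statement about one round.

**Lemma 1.** *Let $\mathcal K\subset\mathbb H^n_\kappa$ be the closed ball with center $u$ and radius $D/2$. Let $x\in\mathcal K\setminus\{u\}$ and $0<\varepsilon\le1$. There are a g-convex $L$-Lipschitz function $f$ on $\mathbb H^n_\kappa$ and a nonzero $g\in\partial f(x)$ such that*

$$f(x)-f(u)=\tfrac L2\,\varepsilon\,d(x,u),\tag{4}$$

*and, for every $\alpha\in\mathbb R$, the point $x^+=\mathcal P_{\mathcal K}(\exp_x(-\alpha g))$ satisfies*

$$S(d(x^+,u))\ge e^{-\varepsilon^2/2}\,S(d(x,u)).\tag{5}$$

The loss is a V-shaped valley whose floor descends gently from $x$ to $u$, while $g$ points almost straight across the valley. The player's regret is of first order in $\varepsilon$, but its progress toward $u$ is only of second order.

The lemma also shows where $\sqrt\zeta$ comes from. To get from distance $D/2$ to distance $D/4$, the player must reduce $\log S$ by an amount of order $\zeta$. If $\varepsilon$ is a small multiple of $\sqrt{\zeta/T}$, then $T$ rounds are too few for this, and each round costs $\Omega(\varepsilon DL)$. Appendices A and B give the complete proofs.

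### 4.3 Regret Lower Bound with Adaptive Step Sizes

Since (5) holds for all $\alpha$ simultaneously, adaptive rules need no further argument. In particular, Theorem 5 of Fukushima et al. (2026) is a special case of Theorem 2.

**Corollary 1.** *Let $\alpha>0$ and $T\ge\zeta$. There is an instance in $\mathbb H^2_\kappa$ satisfying Assumptions 1–3 on which R-OGD with $\alpha_t=\alpha/\sqrt{\sum_{i\le t}\|g_i\|^2}$ has $\mathrm{Reg}_T\ge\frac1{16}DL\sqrt{\zeta T}$.*

For the same reason, Theorem 2 remains true if the rule may inspect all of $f_t$, as in exact line search. For a randomized rule it holds on every realization, with the adversary reacting to $x_t$ as Section 3 permits.

## 5 CONCLUSION AND DISCUSSION

The factor $\sqrt\zeta$ in the regret of R-OGD can be explained without a trade-off between long and short steps. It is forced by the direction of the update: under negative curvature, a line that leaves $x_t$ almost perpendicularly to the direction of the comparator never comes much closer to it.

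The argument uses the fact that R-OGD moves along the current subgradient, and it makes no claim about other first-order methods. For deterministic methods in high dimension, the results of Criscitiello (2026) and Wu et al. (2026) apply.

## A PROOF OF LEMMA 1

Let $\ell$ be the line through $u$ and $x$. Let $e=-\exp_x^{-1}(u)/d(x,u)$, and let $\nu\in T_x\mathbb H^n_\kappa$ be a unit vector orthogonal to $e$. Define

$$f(z)=\tfrac L2\bigl(\varepsilon\,d(z,u)+d(z,\ell)\bigr),\qquad g=\tfrac L2(\varepsilon e+\nu).$$

The function $f$ is g-convex and $L$-Lipschitz, and (4) holds because $x,u\in\ell$.

*The vector $g$ is a subgradient.* Since $e$ is a subgradient of $d(\cdot,u)$ at $x$, it suffices to show that $\nu$ is one of $d(\cdot,\ell)$. Let $z\ne x$, let $\rho=d(z,x)$, and let $\varphi$ be the angle between $\ell$ and $\exp_x^{-1}(z)$. By (2), and because $S$ is convex with $S(0)=0$,

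$$S(d(z,\ell))=S(\rho)\sin\varphi\ge S(\rho\sin\varphi).$$

The number $\rho\sin\varphi$ is the length of the component of $\exp_x^{-1}(z)$ orthogonal to $\ell$. Hence $d(z,\ell)\ge\rho\sin\varphi\ge\langle\nu,\exp_x^{-1}(z)\rangle$, as required.

*No step makes much progress.* For every $\alpha$, the point $y=\exp_x(-\alpha g)$ lies on the line $m$ through $x$ with direction $g$. The angle between $m$ and $\exp_x^{-1}(u)$ has sine $(1+\varepsilon^2)^{-1/2}$. By (2) again,

$$S(d(y,u))\ \ge\ S(d(u,m))\ =\ \frac{S(d(x,u))}{\sqrt{1+\varepsilon^2}}\ \ge\ e^{-\varepsilon^2/2}\,S(d(x,u)).$$

The right-hand side is also at most $S(D/2)$, since $x\in\mathcal K$. Thus (1) gives (5). ∎

## B PROOF OF THEOREM 2

Choose $u$ with $d(x_1,u)=D/2$, let $\mathcal K$ be the closed ball with center $u$ and radius $D/2$, and set

$$\varepsilon=\tfrac12\min\bigl\{\sqrt{\zeta/T},\,1\bigr\}.$$

In round $t$, take $f_t$ and $g_t$ from Lemma 1 with $x=x_t$. This is possible in every round, because (5) shows that $x_t\ne u$ implies $x_{t+1}\ne u$. For a deterministic rule the recursion can be run before play begins, so it defines a fixed sequence of losses.

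We have $S(D/2)=2\cosh(kD/4)\,S(D/4)$, and

$$2\cosh(kD/4)\ \ge\ \max\{e^{1/4},\,e^{kD/4}\}\ \ge\ e^{(1+kD)/8}\ \ge\ e^{\zeta/8}.$$

Iterating (5) and using $T\varepsilon^2/2\le\zeta/8$, we obtain, for all $t\le T$,

$$S(d(x_t,u))\ \ge\ e^{-\zeta/8}\,S(D/2)\ \ge\ S(D/4).$$

Therefore $d(x_t,u)\ge D/4$ in every round, and (4) yields

$$\mathrm{Reg}_T\ \ge\ \sum_{t=1}^T\frac L2\,\varepsilon\,d(x_t,u)\ \ge\ \frac{DL\,\varepsilon T}{8}\ =\ \frac{DL}{16}\min\bigl\{\sqrt{\zeta T},\,T\bigr\}.\qquad∎$$
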